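# On the Convergence Analysis of Piecewise Linear Models in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of the two convergence theorems of Byrd, Nocedal, Waltz and Wu for their piecewise linear approximation (PLA) algorithm. The main theorem states that every primal-dual limit point satisfies the KKT conditions, provided the problem is continuously differentiable, the subproblems are feasible, their multipliers are bounded, and the models obey three growth conditions. The second states that a suitably shaped model identifies the optimal active set at iterates near, but distinct from, a KKT point. It assumes locally Lipschitz gradients, linear independence and strict complementarity. We derive both theorems from one inequality, which bounds the optimal value of the subproblem in terms of a fixed continuous function of the iterate and its multipliers.

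## 1 Introduction

Active-set methods for large nonlinear programs need an inexpensive way of predicting which constraints are active. Byrd, Nocedal, Waltz and Wu [2] proposed to do this by replacing the quadratic term of the sequential quadratic programming (SQP) subproblem with a convex piecewise linear function $\Gamma_k$. The subproblem is then a linear program.

This change removes the main tool of the classical analysis of SQP methods [4]. The function $\Gamma_k$ may vanish near the origin, so a small predicted reduction need not mean a small step. Moreover, $\Gamma_k$ need not depend continuously on the iterate.

The global convergence theorem [2, Theorem 4.8] is accordingly reached through six auxiliary results. They show in turn that the predicted reduction, the infeasibility, the complementarity error, a subgradient gap and a subgradient all tend to zero. The identification theorem [2, Theorem 5.2] has a separate proof. It constructs a feasible comparison step, obtains a direction from Farkas' lemma, transports this direction to the current iterate, and scales it by a fractional power of the distance to the solution. We know of no other proofs of these theorems.

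Our approach is to eliminate $\Gamma_k$ before taking any limit. A two-line duality argument shows that the predicted reduction dominates a continuous function of the primal-dual iterate. This function does not depend on $k$ and is positive unless the KKT conditions hold. One line search argument then replaces the five limits, and it needs fewer assumptions than [2]. Near a regular solution, the same duality bound forces the multipliers to converge, so that identification requires no comparison steps and no Farkas direction.

The ingredients have precedents. When $\Gamma_k$ is a multiple of $\|d\|^2$, our bound is the duality formula of Pshenichnyi's linearization method [8]. Frangioni [3] uses the conjugate of a general stabilizing term in bundle methods. The closest step in [2] is Lemma 4.7, which combines the subgradient inequality with the quadratic bound on $\Gamma_k$, but only after the other limits are known. Our bounds on the penalty parameter and on the steps use the same mechanism as [2, Lemmas 4.2 and 4.3].

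Arguing by uniform decrease near a nonstationary point is classical [7]. Malitsky and Ochs [5] and Yagishita [10] analyze Armijo searches for convex models that are not strongly convex, in settings where the objective is fixed and the current point determines the model. Deducing identification from convergent, strictly complementary multipliers is also standard; see [1, 6] for identification results for SQP and linear programming subproblems.

Section 2 recalls the algorithm and Section 3 proves the duality bound. The two theorems follow in Sections 4 and 5. Section 6 applies them to the specific models of [2], and Section 7 closes with some remarks.

*Notation.* An unmarked norm is Euclidean, superscripts denote components, and $y^-=\max\{0,-y\}$. The columns of $\nabla c$ are the gradients of the components of $c$.

## 2 Outline of the Algorithm

We consider the problem
$$\min_x\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge 0, \tag{2.1}$$
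where $x\in\mathbb R^n$. Collect the constraints in $c=(h,g)$ and their multipliers in $\nu=(\lambda,\mu)$. The Lagrangian, the infeasibility and the merit function are
$$L(x,\nu)=f(x)-\nu^Tc(x),\qquad \theta(x)=\|h(x)\|_1+\|g(x)^-\|_1,\qquad \phi_\pi=f+\pi\theta .$$
The KKT conditions then read
$$\nabla_xL(x,\nu)=0,\qquad \theta(x)=0,\qquad \mu\ge0,\qquad \mu^Tg(x)=0. \tag{2.2}$$

At $x_k$ one chooses a convex function $\Gamma_k:\mathbb R^n\to[0,\infty)$ with $\Gamma_k(0)=0$. The step $d_k$ is any solution of the PLA subproblem
$$\begin{aligned}\min_d\ \ &m_k(d)=\nabla f(x_k)^Td+\Gamma_k(d)\\ \text{s.t.}\ \ &h(x_k)+\nabla h(x_k)^Td=0,\qquad g(x_k)+\nabla g(x_k)^Td\ge0 .\end{aligned} \tag{2.3}$$
A minimizer of a finite convex function under affine constraints has Lagrange multipliers [9, Section 28]. Thus there is a vector $\nu_{k+1}=(\lambda_{k+1},\mu_{k+1})$ with
$$-\nabla_xL(x_k,\nu_{k+1})\in\partial\Gamma_k(d_k),\qquad \mu_{k+1}\ge0,\qquad \nu_{k+1}^T\big(c(x_k)+\nabla c(x_k)^Td_k\big)=0. \tag{2.4}$$
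These are the conditions (2.5) of [2]. The working set is
$$\mathcal W_k=\{i: g^i(x_k)+\nabla g^i(x_k)^Td_k=0\}.$$
We omit the equality constraints from this notation, since they always belong to it.

Given $\rho\in(0,1)$, $\pi_b>0$ and an initial value $\pi_{-1}>0$, the penalty parameter is updated by
$$\pi_k=\begin{cases}\pi_{k-1}&\text{if } m_k(d_k)\le(1-\rho)\pi_{k-1}\theta(x_k),\\[4pt] \dfrac{m_k(d_k)}{(1-\rho)\theta(x_k)}+\pi_b&\text{otherwise.}\end{cases} \tag{2.5}$$
If $\theta(x_k)=0$, then $d=0$ is feasible in (2.3), so $m_k(d_k)\le0$ and the first case applies. The rule ensures that the predicted reduction satisfies
$$\mathit{qred}_k\triangleq\pi_k\theta(x_k)-m_k(d_k)\ \ge\ \rho\pi_k\theta(x_k)\ \ge\ 0. \tag{2.6}$$

**Algorithm 2.1: PLA Algorithm of [2]**

Choose $x_0$ and $\sigma,\tau\in(0,1)$. For $k=0,1,2,\dots$:

1. Choose $\Gamma_k$ and compute $d_k$ and $\nu_{k+1}$. Stop if $(x_k,\nu_{k+1})$ satisfies (2.2).
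2. Compute $\pi_k$ by (2.5).
3. Generate finitely many trial points. If one of them, $\hat x$, satisfies $\phi_{\pi_k}(\hat x)\le\phi_{\pi_k}(x_k)-\sigma\,\mathit{qred}_k$, set $x_{k+1}=\hat x$.
4. Otherwise set $x_{k+1}=x_k+\alpha d_k$, where $\alpha$ is the largest of $1,\tau,\tau^2,\dots$ for which
$$\phi_{\pi_k}(x_k+\alpha d_k)\le\phi_{\pi_k}(x_k)-\sigma\alpha\,\mathit{qred}_k. \tag{2.7}$$

In [2] the trial points come from an equality constrained quadratic program defined by the working set. Their origin plays no role in the analysis.

## 3 A Bound on the Model Value

The following requirements on the models are those of [2]. The constants $\beta,\varsigma,\Delta_G$ are positive and independent of $k$.

**Growth Conditions**

- P1) $\Gamma_k$ is convex and nonnegative, and $\Gamma_k(0)=0$.
- P2) $\Gamma_k(d)\le\beta\|d\|^2$ for all $d$.
- P3) $m_k(d)\ge\varsigma\|d\|$ whenever $\|d\|\ge\Delta_G$.

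Our analysis is based on the function
$$R(x,\nu)=\nu^Tc(x)+\frac1{4\beta}\|\nabla_xL(x,\nu)\|^2. \tag{3.1}$$

**Lemma 3.1** *If P1 and P2 hold, then $m_k(d_k)\le-R(x_k,\nu_{k+1})$.*

**Proof.** Let $u=\nabla_xL(x_k,\nu_{k+1})$. By (2.4), we have $u^Td_k=\nabla f(x_k)^Td_k+\nu_{k+1}^Tc(x_k)$, and $d_k$ minimizes $u^Td+\Gamma_k(d)$ over $\mathbb R^n$. Hence
$$m_k(d_k)+\nu_{k+1}^Tc(x_k)=\min_d\,\{u^Td+\Gamma_k(d)\}\le\min_d\,\{u^Td+\beta\|d\|^2\}=-\frac{\|u\|^2}{4\beta}.\qquad\square$$

Since $\pi_k\ge\pi_{-1}$, the lemma and (2.6) give
$$\mathit{qred}_k\ \ge\ \chi(x_k,\nu_{k+1}),\qquad\text{where}\quad\chi(x,\nu)=\max\{\rho\pi_{-1}\theta(x),\ R(x,\nu)\}. \tag{3.2}$$
*If $\mu\ge0$ and $(x,\nu)$ violates (2.2), then $\chi(x,\nu)>0$.* This is clear when $x$ is infeasible. When $x$ is feasible, $R$ is the sum of the nonnegative terms $\mu^Tg(x)$ and $\|\nabla_xL(x,\nu)\|^2/(4\beta)$, which are not both zero.

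## 4 Global Convergence Analysis

The main theorem needs only the following hypotheses.

**Assumptions I**

- a) The functions $f$, $h$ and $g$ are continuously differentiable.
- b) Every subproblem (2.3) is feasible.
- c) There is a constant $\gamma$ with $\|\nu_{k+1}\|_\infty\le\gamma$ for all $k$.

All three are assumed in [2]. The bounds imposed there on the functions, their derivatives and the Hessian approximations are not needed.

**Theorem 4.1** *Under Assumptions I and the Growth Conditions, every limit point of the sequence $(x_k,\nu_{k+1})$ produced by Algorithm 2.1 satisfies the KKT conditions (2.2).*

**Proof.** By Lemma 3.1 and $\mu_{k+1}\ge0$,
$$m_k(d_k)\le-\nu_{k+1}^Tc(x_k)\le\gamma\,\theta(x_k). \tag{4.1}$$
Rule (2.5) therefore changes the penalty parameter only when $\pi_{k-1}<\gamma/(1-\rho)$, and each change adds at least $\pi_b$. After discarding finitely many iterations we have $\pi_k=\pi$ for all $k$, and then $\phi_\pi(x_k)$ is nonincreasing.

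Suppose that a subsequence $(x_k,\nu_{k+1})$, $k\in K$, converges to a pair $(\bar x,\bar\nu)$ that violates (2.2). Since $\bar\mu\ge0$, we have $\chi(\bar x,\bar\nu)>0$. By (3.2) and the continuity of $\chi$, we may assume that $\mathit{qred}_k\ge\epsilon>0$ for all $k\in K$. By (4.1) and P3, the steps $d_k$, $k\in K$, are bounded.

For $\alpha\in(0,1]$, the constraints in (2.3) give
$$h(x_k)+\alpha\nabla h(x_k)^Td_k=(1-\alpha)h(x_k),\qquad g(x_k)+\alpha\nabla g(x_k)^Td_k\ge(1-\alpha)g(x_k).$$
Expanding $f$, $h$ and $g$ to first order and using $\Gamma_k\ge0$, we obtain
$$\begin{aligned}\phi_\pi(x_k+\alpha d_k)-\phi_\pi(x_k)&\le\alpha\big(\nabla f(x_k)^Td_k-\pi\theta(x_k)\big)+o(\alpha)\\&\le-\alpha\,\mathit{qred}_k+o(\alpha).\end{aligned} \tag{4.2}$$
The term $o(\alpha)$ is uniform in $k\in K$, because $x_k$ and $d_k$ are bounded on $K$ and the gradients are uniformly continuous on bounded sets.

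Fix $\alpha=\tau^j$ so small that this term is at most $(1-\sigma)\alpha\epsilon$. Then (2.7) holds with this $\alpha$ for every $k\in K$. Whether it ends in Step 3 or in Step 4, each iteration in $K$ thus lowers $\phi_\pi$ by at least $\sigma\alpha\epsilon$. Hence $\phi_\pi(x_k)\to-\infty$, which contradicts $\phi_\pi(x_k)\to\phi_\pi(\bar x)$ along $K$. $\square$

The algorithm is well defined under the same hypotheses. By P3, each feasible subproblem has a solution. If the algorithm does not stop in Step 1, then $\mathit{qred}_k>0$ by (3.2), and (4.2), applied to this one $k$ with $\pi=\pi_k$, shows that the backtracking ends.

The proof also yields the limits along the whole sequence that appear as intermediate results in [2]. Suppose in addition that $f(x_k)$ and $\theta(x_k)$ are bounded, and that the gradients are uniformly continuous on a set containing the segments $[x_k,x_k+d_k]$. (Estimate (4.21) of [2] uses bounded second derivatives on these segments.) The argument then shows that $K=\{k:\mathit{qred}_k\ge\epsilon\}$ is finite for every $\epsilon>0$. By (3.2) and the second inequality in (4.1), the quantities $\theta(x_k)$, $\nabla_xL(x_k,\nu_{k+1})$ and $\mu_{k+1}^Tg(x_k)$ all tend to zero.

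## 5 Local Convergence Analysis

We now use Lemma 3.1 to compare $\mathcal W_k$ with the active set $\mathcal W_*=\{i:g^i(x_*)=0\}$ at a KKT point $x_*$. This section uses neither Assumptions I nor P3.

**Assumptions II**

- a) The pair $(x_*,\nu_*)$ satisfies (2.2), and $f$, $h$ and $g$ have Lipschitz gradients near $x_*$.
- b) The gradients at $x_*$ of the equality constraints and of the constraints in $\mathcal W_*$ are linearly independent.
- c) $\mu_*^i>0$ for all $i\in\mathcal W_*$.

By a), there is a constant $\kappa\ge0$ with $\|\nabla_xL(x,\nu_*)\|\le\kappa\|x-x_*\|$ near $x_*$. Fix any positive $\gamma_s$ and $\gamma_1$ such that
$$\gamma_s>\kappa,\qquad\gamma_1\|\nabla g^i(x_*)\|<g^i(x_*)\quad\text{for all } i\notin\mathcal W_*. \tag{5.1}$$

**Theorem 5.1** *Let Assumptions II and (5.1) hold, and let $\beta>0$ be given. There is a $\delta>0$ with the following property. If $0<\|x_k-x_*\|<\delta$, and if $\Gamma_k$ satisfies P1, P2 and*
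$$\Gamma_k(d)\ge\gamma_s\|x_k-x_*\|\,\|d\|\quad\text{whenever }\|d\|\ge\gamma_1, \tag{5.2}$$
*then every solution $d_k$ of (2.3) satisfies $\|d_k\|<\gamma_1$ and $\mathcal W_k=\mathcal W_*$.*

**Proof.** Write
$$e=\|x_k-x_*\|,\qquad u=\nabla_xL(x_k,\nu_{k+1}),\qquad w=\nu_{k+1}-\nu_*,\qquad s=w^Tc(x_*).$$
All constants below are independent of $x_k$, $\Gamma_k$, $d_k$ and $\nu_{k+1}$.

A component of $c(x_*)$ is nonzero only for an inactive inequality. It is then positive, and the corresponding component of $w$ is nonnegative. Thus $s=\sum_i|w^ic^i(x_*)|$. By linear independence, the map $z\mapsto\|\nabla c(x_*)z\|+\sum_i|z^ic^i(x_*)|$ is a norm. Since $\nabla c$ is continuous and $\nabla c(x_k)w=\nabla_xL(x_k,\nu_*)-u$, there is a constant $M$ such that, for small $e$,
$$\|w\|\le M\big(\|\nabla c(x_k)w\|+s\big)\le M(\kappa e+\|u\|+s). \tag{5.3}$$

The feasibility of $d_k$ and $\mu_*\ge0$ imply
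$$\nabla f(x_k)^Td_k=\nabla_xL(x_k,\nu_*)^Td_k+\nu_*^T\nabla c(x_k)^Td_k\ \ge\ -\kappa e\|d_k\|-\nu_*^Tc(x_k).$$
Substituting this in Lemma 3.1 gives
$$\Gamma_k(d_k)+\frac{\|u\|^2}{4\beta}+w^Tc(x_k)\le\kappa e\|d_k\|.$$
Since $c(x_k)=c(x_*)+O(e)$, we have from (5.3) that $w^Tc(x_k)\ge s-Ce(e+\|u\|+s)$ for a constant $C$. Take $e$ so small that $Ce\le\frac12$, and use $Ce\|u\|\le\|u\|^2/(8\beta)+2\beta C^2e^2$. With $C'=C+2\beta C^2$, we obtain
$$\Gamma_k(d_k)+\frac{\|u\|^2}{8\beta}+\frac s2\ \le\ \kappa e\|d_k\|+C'e^2. \tag{5.4}$$
The three terms on the left are nonnegative.

If $\|d_k\|\ge\gamma_1$, then (5.2) and (5.4) give $(\gamma_s-\kappa)\gamma_1\le C'e$, which fails for small $e$. Hence $\|d_k\|<\gamma_1$. By (5.1) and continuity, it follows that $g^i(x_k)+\nabla g^i(x_k)^Td_k>0$ for $i\notin\mathcal W_*$ when $e$ is small. Thus $\mathcal W_k\subseteq\mathcal W_*$.

The right side of (5.4) is now $O(e)$, so (5.3) gives $\|w\|=O(\sqrt e)$. For small $e$ we therefore have $\mu_{k+1}^i>0$ for all $i\in\mathcal W_*$. The complementarity condition in (2.4) then yields $\mathcal W_*\subseteq\mathcal W_k$. $\square$

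This is Theorem 5.2 of [2], with explicit choices of $\gamma_s$ and $\gamma_1$. We have spelled out two provisos that are implicit there. Lipschitz continuity of the gradients follows from the standing smoothness assumption of [2] and is used in its estimate (5.20), although its Assumptions II mention only continuous differentiability. The condition $x_k\ne x_*$ is used when its inequality (5.26) is divided by $\|x_k-x_*\|$.

Neither proviso can simply be dropped. Take the constraints $-1\le x\le1$, the point $x_*=0$, and
$$\Gamma_k(d)=\max\{0,\ a|d|-a^2/(4\beta)\},\qquad a=2\gamma_s|x_k|.$$
This model satisfies P1, P2 and (5.2) for small $|x_k|$. If $f(x)=|x|^{3/2}$ and $x_k>0$ is small, then $f'(x_k)>a$, and the step reaches the inactive lower bound. If $f(x)=x^2$ and $x_k=0$, then every feasible step is optimal, including $d=\pm1$.

## 6 Diagonal and BFGS Models

For completeness, we verify the hypotheses on $\Gamma_k$ for the two interpolation models of [2]. The arguments in this section are those of [2], arranged to treat both models together. Each model has the form
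$$\Gamma_k(d)=\sum_{i=1}^Nb^i\max_{t\in T^i}\big(tq^i-\tfrac12t^2\big),\qquad q=Pd. \tag{6.1}$$
Here $P$ is an $N\times n$ matrix with $P^TP=I$ and $N\le2n$, each $T^i$ is a finite set of interpolation points containing $0$, and $0<\beta_l\le b^i\le\beta$. All these data except $\beta_l$ and $\beta$ may depend on $k$. The associated Hessian approximation is $B=P^T\operatorname{diag}(b)P$.

For a diagonal matrix $B$, take $P=I$. For a limited memory BFGS matrix $B=\vartheta I+USU^T$ with $\operatorname{rank}U<n$, let the columns of $V$ be orthonormal eigenvectors of $B$ that span the range of $U$, and take $Pd=(V^Td,\ d-VV^Td)$. In both cases the $b^i$ are eigenvalues of $B$, which [2] assumes to lie in a fixed interval $[\beta_l,\beta]$.

**Theorem 6.1** *The models (6.1) satisfy P1 and P2. Moreover:*

*i) Let $y=-PB^{-1}\nabla f(x_k)$. Suppose there are constants $\kappa_0,\kappa_1>0$ such that, for all $k$ and $i$, the set $T^i\cap[-\kappa_1,\kappa_1]$ contains points $t_l^i\le y^i-\kappa_0$ and $t_u^i\ge y^i+\kappa_0$. Then P3 holds.*

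*ii) Suppose each $T^i$ contains a positive and a negative point whose absolute values lie in $\big[\,2\sqrt N\gamma_s\|x_k-x_*\|/\beta_l,\ \gamma_1/\sqrt N\,\big]$. Then (5.2) holds.*

**Proof.** Each maximum in (6.1) is convex in $d$ and lies between $0$ and $\frac12(q^i)^2$. Since $\|q\|=\|d\|$, this gives P1 and P2.

For i), note that $\nabla f(x_k)^Td=-\sum_ib^iy^iq^i$. Choose $t^i=t_u^i$ if $q^i\ge0$, and $t^i=t_l^i$ otherwise. Then
$$m_k(d)\ge\sum_ib^i\big((t^i-y^i)q^i-\tfrac12(t^i)^2\big)\ge\beta_l\kappa_0\|d\|-n\beta\kappa_1^2,$$
which implies P3.

For ii), let $\|d\|\ge\gamma_1$ and choose $i$ with $|q^i|\ge\|d\|/\sqrt N$. Of the two given points of $T^i$, let $t$ be the one with the sign of $q^i$. Then $|t|\le|q^i|$, and so
$$\Gamma_k(d)\ge\tfrac12\beta_l|t|\,|q^i|\ge\gamma_s\|x_k-x_*\|\,\|d\|.\qquad\square$$

The hypothesis of i) covers Placement Conditions A and B of [2]. Together with Theorems 4.1 and 5.1, this recovers the global convergence and identification results of [2] for both models.

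## 7 Final Remarks

Both convergence theorems rest on the inequality $m_k(d_k)\le-R(x_k,\nu_{k+1})$. In the global analysis it bounds the penalty parameter and the steps, and it keeps the predicted reduction away from zero near a non-KKT limit point. In the local analysis it leads to (5.4), which controls the step and the multipliers together. Neither proof uses piecewise linearity, so both apply to any convex models with the stated growth properties.

As in [2], feasibility of the subproblems is assumed, and so is boundedness of the multipliers in the global theorem. We have not addressed the removal of these assumptions.
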